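\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,boxedminipage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Vc}{\mathbf{V}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sq}{\mathrm{sq}}

\title{Norm-Bound Verification for Secret-Shared Vectors:\\
A Tight Tradeoff between Rounds and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In two-server private aggregation, each client must convince the servers that its secret-shared vector $X\in\Z^d$ satisfies $\|X\|_2^2\le B$. The PINE protocol of Rothblum, Omri, Chen and Talwar does this with four messages and $\tilde O(\sqrt d)$ field elements. It requires a field of size $\Omega(B)$, and has small completeness and zero-knowledge errors. We give a protocol with perfect completeness and perfect zero-knowledge for every modulus $q>4\sqrt B$. For polynomially related $d$, $B$ and $q$, and soundness error $2^{-\lambda}$ with $\log q\le\lambda\le d\log q$, it uses $2k-1$ messages and
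\[
O\Big(k\lambda\,(d\log B/\lambda)^{1/(k+1)}\Big)
\]
bits. At $\lambda=\log q$ this is $O(d^{1/3})$ field elements with three messages, and $O(\log d)$ with logarithmically many. When $B\ge d^{1+\Omega(1)}$, we prove that the bound is optimal up to a constant factor, simultaneously in $d$, $B$, $\lambda$ and $k$, for up to logarithmically many rounds. The lower bound holds for all public-coins protocols in PINE's model whose proofs are secret-shared, and does not restrict local computation.
\end{abstract}

\section{Introduction}

Private federated learning relies on summing high-dimensional vectors held by many clients. In Prio~\cite{CB17}, a client splits its vector into two additive shares modulo $q$ and gives one share to each of two non-colluding servers. This hides the vector, but it also hides a malicious client's attempt to dominate the sum. The client is therefore asked to prove, in zero knowledge, that its vector has bounded Euclidean norm.

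Boneh {\em et al.}~\cite{BBCGI19} gave short proofs for quadratic equations modulo $q$. A norm bound is an inequality over the integers, however, and a huge sum of squares can have a small residue. Early solutions shared every bit of every coordinate~\cite{CB17}, used oblivious transfer or many client-supplied correlations~\cite{AGJOP22,RSWP23}, or verified the bound only approximately~\cite{Tal22}.

PINE~\cite{ROCT24} obtains exact verification with sublinear overhead. It detects wraparound using $r=\Theta(\log(1/\rho))$ random projections, and then runs the protocol of~\cite{BBCGI19}. Its main theorem gives a four-message protocol, over fields of size $q=\Omega(\max\{B,r\})$, in which the prover sends
\[
O(\sqrt d\log q+r\log^2 q)
\]
bits. The completeness and zero-knowledge errors are $\rho$, and the soundness error is $\rho+O(\sqrt d/q)$. Interaction is then removed by the Fiat--Shamir heuristic. The authors observe that $c+O(1)$ rounds replace $\sqrt d$ by $d^{1/c}$. This leaves the $r\log^2q$ term, the errors and the field size unchanged. PINE is the basis of an Internet draft~\cite{CP24} and is the norm check in later systems~\cite{AFKRT25,MAP26}.

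We ask how much communication norm verification needs, for a given number of rounds and a given soundness error.

\subsection{Our Work}

Our first result is a protocol that has no wraparound test.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:intro}
Let $X\in\Z^d$ be secret-shared modulo any integer $q$ with $4\sqrt B<q\le 2^d$. Let $\log(dq)\le\lambda\le d\log(dq)$ and $1\le k\le d$. There is a public-coins protocol with $2k-1$ messages such that:
\begin{enumerate}
\item \textbf{Completeness:} If $\|X\|_2^2\le B$, the verifiers always accept.
\item \textbf{Soundness:} If $\|X\|_2^2>B$, they accept with probability at most $2^{-\lambda}$.
\item \textbf{Zero-Knowledge:} The view of either verifier can be simulated perfectly, even if that verifier is malicious.
\end{enumerate}
The three parties communicate $O\big(k\lambda\,(d\log(dq)/\lambda)^{1/(k+1)}\big)$ bits in total.
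\end{theorem}

Table~\ref{tab:asym} compares this with PINE. The condition on $q$ is optimal up to a factor of about two, since valid vectors have distinct residues only if $q>2\lfloor\sqrt B\rfloor$. It can be dropped if honest clients satisfy $\|X\|_\infty<q/4$, because soundness holds for every modulus. This shortens the shares themselves. For example, sign vectors from $n$ clients can be verified and summed with $q=O(n)$, whatever the dimension.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l||c|c|c|c|}
\hline
 & Messages & Bits & Modulus & Compl.\ and ZK\\
\hline\hline
PINE & $4$ & $O(\sqrt d\log q+\log^3q)$ & field, $\Omega(B)$ & statistical\\
PINE, more rounds & $O(\log d)$ & $O(\log d\log q+\log^3q)$ & field, $\Omega(B)$ & statistical\\
\hline
This work, $k=1$ & $1$ & $O(\sqrt d\log q)$ & any $q>4\sqrt B$ & perfect\\
This work, $k=2$ & $3$ & $O(d^{1/3}\log q)$ & any $q>4\sqrt B$ & perfect\\
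This work, $k=\log d$ & $O(\log d)$ & $O(\log d\log q)$ & any $q>4\sqrt B$ & perfect\\
\hline
\end{tabular}
\caption{Comparison for $d\le q^2$ and $\rho=2^{-\lambda}=q^{-\Theta(1)}$.}
\label{tab:asym}
\end{table}

\medskip\noindent{\bf The protocol: overview.}
If $|X_i|<q/4$, then after a public shift, the carry in the sum of the two shares is the OR of their top bits. This fact is used for truncation and share extension in secure computation~\cite{DEK20,RRG21}, where smallness is a promise. For norm verification the promise need not be checked. If it fails, the formula still produces an integer congruent to $X_i$, and a wrong representative can only increase the norm. The claim thus becomes one cubic equation over the integers in locally computed values. We verify it in an unrelated field, using the sum-check protocol~\cite{LFKN92,AW09}, made zero-knowledge as in~\cite{BBCGI19}.

\medskip\noindent{\bf A matching lower bound.}
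Our main technical contribution shows that this tradeoff cannot be improved. We use PINE's notion of a public-coins protocol, in which the verifiers finish with one simultaneous exchange. We say that the protocol has {\em shared proofs} if everything the honest prover sends to the first verifier is fresh randomness. This holds whenever the proof is additively secret-shared, as in PINE and in our protocol.

\begin{theorem}[Informal version of Corollary~\ref{cor:tight}]\label{thm:introlb}
Suppose $B\ge d^{1+\Omega(1)}$, $4\sqrt B<q\le B^{O(1)}$ and $\log q\le\min\{d,\lambda\}$. Let $1\le k\le\log(d\log B/\lambda)-O(1)$. Among public-coins protocols with shared proofs, $k$ prover messages and soundness error $2^{-\lambda}$, the least possible communication is
\[
\Theta\Big(k\lambda\,(d\log B/\lambda)^{1/(k+1)}\Big).
\]
The constants do not depend on $k$. The lower bound holds even without zero-knowledge, and with completeness error $1/5$.
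\end{theorem}

The closest earlier bound that we know is due to Chakrabarti {\em et al.}~\cite{CCMTV15}. They obtain the exponent $1/(k+1)$ for online Merlin--Arthur communication with constant $k$ and constant error, by round elimination in the style of Babai and Moran~\cite{BM88}. Dividing the soundness budget among the rounds in such an argument loses the leading factor $k$. At $k\approx\log d$ it gives only $\Omega(\lambda)$, which leaves room for a protocol of cost $O(\lambda)+\mathrm{polylog}(d)$. Theorem~\ref{thm:introlb} shows that $\lambda$ and the logarithm must multiply.

Our proof does not eliminate rounds. An {\em observer} reveals evaluations of the first verifier's final message on real and simulated coins. A cheating prover samples each of its messages from the honest distribution, conditioned on what has been revealed so far. (Resampling attacks of this kind are familiar from~\cite{IR89,BM09}.) The success probability of the attack is governed by one quantity: how much better the honest messages can be predicted in hindsight than online. We construct a sequence of observers, each of which predicts online as well as its predecessor does in hindsight. Their gaps telescope to at most the proof length $T$, so one of the first $O(T/\lambda)$ observers has a small gap. The $j$-th observer reveals only $\binom{k+j}{k}$ evaluations, and this binomial coefficient gives the tradeoff.

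\medskip\noindent{\bf Scope.}
We make no lower-bound claim when the prover may send arbitrary messages to both verifiers. That model contains general Arthur--Merlin communication. For more than logarithmically many rounds, our bound is tight for round-by-round soundness, the notion used to justify Fiat--Shamir. For ordinary soundness it is tight within a factor $O(\log(\lambda\log d))$. Finally, our protocol applies a non-linear map to each share. Unlike PINE, it is not a fully linear proof, and we state it only for two verifiers.

\medskip\noindent{\bf Further related work.}
The square-root barrier for one-message proofs goes back to Klauck~\cite{Kla03}. General proofs for low-depth circuits~\cite{GKR15,BBCGI19} can be applied to the bits of the shares, at the cost of one sum-check per layer. Arithmetic sketches~\cite{BBCGI23} need no prover, but do not give short tests for the Euclidean norm. TAPAS~\cite{KP26} verifies norm bounds in an asymmetric two-server system under computational assumptions.

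\section{Model, Definitions and Preliminaries}

Logarithms are in base two. We write $\Ent$ for Shannon entropy and $\KL$ for Kullback--Leibler divergence. We use two standard facts. Fano's inequality states that $\Ent(Y\mid Y')\le1+\Pr[Y\ne Y']\log M$ if $Y$ takes at most $M$ values. Data processing implies that, for distributions $P,Q$ and every event $E$,
\begin{equation}\label{eq:dp}
\KL(P\|Q)\ \ge\ P(E)\log(1/Q(E))-1 .
\end{equation}

\medskip\noindent{\bf Secret sharing.}
Verifiers $\Vc_0,\Vc_1$ hold $X^{(0)},X^{(1)}\in\Z_q^d$, and the prover knows both. The shared vector $X$ is the representative of $X^{(0)}+X^{(1)}$ with entries in $(-q/2,q/2]$. To {\em share} an element of a finite abelian group, the prover sends a fresh uniform element to $\Vc_0$ and the difference to $\Vc_1$.

\subsection{Distributed Verification Protocols}

We follow the model of~\cite{BBCGI19,ROCT24}.

\begin{definition}[Public-coins protocol]
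A public-coins protocol with $k$ prover messages uses independent public random strings $r_0,\dots,r_k$. For $t=1,\dots,k$, the string $r_{t-1}$ is revealed, and the prover sends a private string of fixed length to each verifier. Then $r_k$ is revealed to the verifiers. They simultaneously send each other one message of fixed length and output a common verdict.
\end{definition}

Counting the coins sent to the prover, there are $2k-1$ messages if $r_0$ is empty and $2k$ otherwise. PINE has $k=2$ and a nonempty $r_0$.

The {\em completeness error} bounds the probability that an honest execution on a valid input is rejected. The {\em soundness error} bounds the probability that an invalid input is accepted, for any unbounded prover. A protocol is {\em perfect zero-knowledge} if, on valid inputs, each verifier's view can be sampled exactly and efficiently from its own share and the public parameters. These conditions must hold for every sharing of the input. We also allow the simulated verifier to be malicious and to choose the coins, provided that all parties see the same coins and that these lie in their prescribed domains.

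\begin{definition}[Shared proofs]
A public-coins protocol has shared proofs if, in each round, the honest prover draws its string for $\Vc_0$ from a fixed distribution using fresh randomness. Its string for $\Vc_1$ may depend on everything it knows, including that draw.\footnote{An abort by the prover, as in PINE, can be signalled to $\Vc_1$, who reports it in the final exchange.}
\end{definition}

\section{Norm Verification}

Section~\ref{sec:lift} turns the squared norm into a sum of cubic terms. Section~\ref{sec:sum} verifies such sums, and Section~\ref{sec:together} combines the two steps.

\subsection{Lifting Shares to the Integers}\label{sec:lift}

This step uses no communication. Let $h$ be the largest integer smaller than $q/4$. For each $i\in[d]$, the two verifiers compute, respectively,
\[
x_i=(X_i^{(0)}+h)\bmod q\qquad\text{and}\qquad y_i=X_i^{(1)}\bmod q,
\]
as integers in $[0,q)$. Let $\alpha_i,\beta_i\in\{0,1\}$ indicate whether $x_i\ge q/2$ and whether $y_i\ge q/2$. The triples
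\begin{equation}\label{eq:rows}
(x_i-q\alpha_i-h,\ \alpha_i,\ 0)\qquad\text{and}\qquad(y_i-q\beta_i,\ 0,\ \beta_i)
\end{equation}
are known to $\Vc_0$ and $\Vc_1$, respectively. Call their sum $U_i\in\Z^3$, and define
\begin{equation}\label{eq:G}
G(\gamma,\alpha,\beta)=\gamma^2+\alpha\beta\,(2q\gamma+q^2).
\end{equation}

\begin{lemma}\label{lem:lift}
For every $q\ge2$ and every sharing of $X$:
\begin{enumerate}
\item \textbf{Completeness:} If $|X_i|<q/4$, then $G(U_i)=X_i^2$.
\item \textbf{Soundness:} In all cases, $X_i^2\le G(U_i)<q^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $U_i=(\gamma_i,\alpha_i,\beta_i)$. Since $\alpha_i\beta_i$ is a bit, $G(U_i)=Y_i^2$ for
\[
Y_i=\gamma_i+q\alpha_i\beta_i=x_i+y_i-h-q\,(\alpha_i\vee\beta_i).
\]
We have $Y_i\equiv X_i\pmod q$, and $X_i$ has the least absolute value in its residue class. Hence $Y_i^2\ge X_i^2$.

If $\alpha_i=\beta_i=0$, then $x_i+y_i\in[0,q)$. Otherwise $x_i+y_i-q\in[-q/2,q)$. In both cases $Y_i+h\in[-q/2,q)$, so $|Y_i|<q$. Finally, if $|X_i|<q/4$, then $|X_i|\le h$ and $X_i+h\in[0,q/2)$. No other integer in $[-q/2,q)$ is congruent to this number, so $Y_i=X_i$.
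\end{proof}

\subsection{Verifying Low-Degree Sums}\label{sec:sum}

\paragraph{Protocol overview.}
We use sum-check with secret-shared messages and masked input polynomials, following~\cite{LFKN92,BBCGI19}. The challenges come from an extension $\K$ of $\F_p$ of degree $e$. The first polynomial is sent before any challenge, so its coefficients lie in $\F_p$. It can therefore have $e$ times the degree of the later ones at the same cost. The masks must then also have coefficients in $\F_p$, so we take them to be random polynomials of degree less than $e$.

For $N$ summands, let $a=\lceil(N/e)^{1/(k+1)}\rceil$. Fix positive integers $a_1,\dots,a_{k+1}\le a$ with
\[
N\le e\,a_1\cdots a_{k+1}\le2\max\{N,e\}.
\]
To find them, start with all $a_t=a$ and decrement entries larger than one for as long as the first inequality is preserved. Put $I_1=[ea_1]$, and $I_t=[a_t]$ for $2\le t\le k$. Let $\nu(z)=\prod_{u\in I_1}(z-u)$, and let $\Gamma$ be the set of $r\in\K\setminus I_1$ with $\F_p(r)=\K$. The protocol is in Figure~\ref{fig:sum}.

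\begin{figure}[ht]
\begin{boxedminipage}{\textwidth}\small
\underline{\textbf{Low-Degree Sum Protocol}}\medskip

\textbf{Common inputs:} $k$, $e$, a polynomial $G$ over $\F_p$ in three variables with $\deg G\le3$ and $G(0)=0$, and a target $c\in\F_p$.\smallskip

\textbf{Secret-shared inputs:} Rows $U_1,\dots,U_N\in\F_p^3$.\smallskip

\textbf{Claim (to be verified):} $\sum_iG(U_i)=c$.\smallskip

\textbf{The Protocol:} Pad with zero rows, and index the rows by $I_1\times\dots\times I_k\times[a_{k+1}]$. For $l\in[a_{k+1}]$, let $f_l(z_1,\dots,z_k)$ be the triple of polynomials, of degree less than $|I_t|$ in each $z_t$, that interpolates the rows with last index $l$.
\begin{enumerate}
\item For each $l$, the prover draws a triple $\mu_l$ of uniform polynomials over $\F_p$ of degree less than $e$, and shares it in its first message. Define
\[
F_l(z)=f_l(z)+\nu(z_1)\mu_l(z_1),\qquad g(z)=\sum_lG(F_l(z)).
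\]
\item For $t=1,\dots,k$, the prover shares the univariate polynomial
\[
g_t(z)=\sum_{u\in I_{t+1}\times\dots\times I_k}g(r_1,\dots,r_{t-1},z,u).
\]
It does so by sharing the values at $1,\dots,\Delta_t+1$, where $\Delta_1=3(ea_1+e-1)$ and $\Delta_t=3(a_t-1)$ for $t\ge2$. The values lie in $\F_p$ for $t=1$, and in $\K$ otherwise. Then $r_t$ is drawn uniformly, from $\Gamma$ if $t=1$ and from $\K$ otherwise.
\item Let $r=(r_1,\dots,r_k)$. The verifiers exchange their shares of all $F_l(r)$, of $g_k(r_k)$, and of
\[
\sum_{u\in I_1}g_1(u)-c,\qquad \sum_{u\in I_t}g_t(u)-g_{t-1}(r_{t-1})\quad(2\le t\le k).
\]
All of these are affine functions of shared values. The verifiers accept if the $k$ differences are zero and $g_k(r_k)=\sum_lG(F_l(r))$.
\end{enumerate}
\end{boxedminipage}
\caption{Low-Degree Sum Protocol}\label{fig:sum}
\end{figure}

\begin{lemma}\label{lem:sum}
For a prime $p>6ea$, the protocol of Figure~\ref{fig:sum} satisfies:
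\begin{enumerate}
\item \textbf{Completeness:} A true claim is always accepted.
\item \textbf{Soundness:} A false claim is accepted with probability at most $3a(4e+k)/p^e$.
\item \textbf{Zero-Knowledge:} It is perfect zero-knowledge, even for a malicious verifier.
\end{enumerate}
It has shared proofs and $2k-1$ messages, and communicates $O(kae\log p)$ bits. The verifiers perform $O(N+e+k)$ operations in $\K$, and the prover performs $\tilde O(N+e+k)$.
\end{lemma}

\begin{proof}
The degree of $g$ in $z_t$ is at most $\Delta_t$. Since $\Delta_t+1\le6ea<p$, the evaluation points are distinct. As $\nu$ vanishes on $I_1$, the sum of $g$ over $I_1\times\dots\times I_k$ equals $\sum_iG(U_i)$ for every choice of masks. This gives completeness.

\paragraph{Soundness.}
The first message fixes the masks, and hence $g$. Let $\tilde g_t$ be the polynomials that the prover actually shares. Suppose that the claim is false and all checks pass. The first check gives $\tilde g_1\ne g_1$. If $t<k$ and $\tilde g_t(r_t)\ne g_t(r_t)$, the next check gives $\tilde g_{t+1}\ne g_{t+1}$. The last check gives $\tilde g_k(r_k)=g_k(r_k)$. So for some $t$, the challenge $r_t$ is a root of the nonzero polynomial $\tilde g_t-g_t$, which was fixed before $r_t$ was drawn.

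We have $|\Gamma|\ge p^e/2$. For $e=1$ this follows from $p>6a$. For $e\ge2$, the proper subfields contain $I_1$ and have at most $2p^{e/2}\le p^e/2$ elements in total. The error is therefore at most $(2\Delta_1+\sum_{t\ge2}\Delta_t)/p^e\le3a(4e+k)/p^e$.

\paragraph{Zero-knowledge.}
Before the final exchange, $\Vc_j$ receives only fresh uniform shares, which the simulator can draw itself. This part of the view, including any coins chosen by $\Vc_j$, is independent of the masks. Condition on it.

Because $r_1$ generates $\K$, evaluation at $r_1$ is a bijection from polynomials over $\F_p$ of degree less than $e$ onto $\K$. Also $\nu(r_1)\ne0$. So the triples $F_l(r)$ are independent and uniform in $\K^3$. The remaining opened values are zeros and $\sum_lG(F_l(r))$. The simulator samples all opened values accordingly and subtracts the shares that $\Vc_j$ is prescribed to send. The result has exactly the distribution of the other verifier's message. That message does not depend on what $\Vc_j$ actually sends, since the exchange is simultaneous.

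\paragraph{Complexity.}
The masks and each $g_t$ take $O(ae)$ elements of $\F_p$. The coins and the final exchange take $O(a+k)$ elements of $\K$. A verifier evaluates its share of the $f_l$ by substituting one variable at a time, and the table sizes decrease geometrically (variables with $|I_t|=1$ are skipped). Lagrange coefficients at consecutive integers take linear time. The prover does the same, and also extends each line of the current table to $\Delta_t+1$ points by fast polynomial arithmetic.
\end{proof}

\subsection{Putting it Together}\label{sec:together}

It remains to turn the inequality into an equation. The prover shares the slack $B-\|X\|_2^2$ in a form that is nonnegative and bounded whatever it sends, so no range proof is needed. The protocol is in Figure~\ref{fig:norm}. We assume $B\le dq^2/4$, since otherwise every vector is valid.

\begin{figure}[ht]
\begin{boxedminipage}{\textwidth}\small
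\underline{\textbf{Norm-Bound Protocol}}\medskip

\textbf{Common inputs:} $d,B,q,k,e$, and a prime $p>2dq^2$. Let $b=\lceil\log_4(B+1)\rceil$.\smallskip

\textbf{Secret-shared inputs:} A vector $X$, shared modulo $q$.\smallskip

\textbf{Claim (to be verified):} $\|X\|_2^2\le B$ over the integers.\smallskip

\textbf{The Protocol:}
\begin{enumerate}
\item The verifiers compute their shares~\eqref{eq:rows} of $U_1,\dots,U_d$.
\item The prover finds bits $s_{j,u}$ with $B-\|X\|_2^2=\sum_{j=0}^{b-1}4^j(s_{j,1}+s_{j,2}+s_{j,3})$. In its first message, it shares each bit modulo $2$, as $s^{(0)}_{j,u},s^{(1)}_{j,u}\in\{0,1\}$. The verifiers now hold integer shares of $3b$ further rows
\[
\big(2^j(s^{(0)}_{j,u}-s^{(1)}_{j,u}),\ 0,\ 0\big).
\]
\item The parties reduce all $N=d+3b$ rows modulo $p$. They run the protocol of Figure~\ref{fig:sum} with the polynomial~\eqref{eq:G} and target $B$.
\end{enumerate}
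\end{boxedminipage}
\caption{Norm-Bound Protocol}\label{fig:norm}
\end{figure}

\begin{theorem}\label{thm:main}
Let $q\ge2$, $1\le B\le dq^2/4$, $\lambda\ge1$ and $1\le k\le d$ be integers. Put $\ell=\log(dq\lambda)$ and $\kappa=\max\{\lambda,\ell\}$. Let $p$ be a prime between $2^7(dq\lambda)^2$ and $2^8(dq\lambda)^2$, and let $e=\lceil\lambda/\log p\rceil+1$. The protocol of Figure~\ref{fig:norm} satisfies:
\begin{enumerate}
\item \textbf{Completeness:} If $\|X\|_2^2\le B$ and $\|X\|_\infty<q/4$, the verifiers always accept. When $q>4\sqrt B$, the second condition follows from the first.
\item \textbf{Soundness:} If $\|X\|_2^2>B$, they accept with probability at most $2^{-\lambda}$.
\item \textbf{Zero-Knowledge:} On the inputs of item 1, it is perfect zero-knowledge, even for a malicious verifier.
\end{enumerate}
It is public-coins, with shared proofs and $2k-1$ messages. With $N=d+3\lceil\log_4(B+1)\rceil$, the total communication is
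\[
O\Big(k\kappa\,\big\lceil(N\ell/\kappa)^{1/(k+1)}\big\rceil\Big)\ \text{bits}.
\]
The verifiers perform $O(d+\kappa)$ operations in a field with $O(\kappa)$-bit elements, and the prover performs $\tilde O(d+\kappa)$.
\end{theorem}

\begin{proof}
Let $\Sigma$ be the integer sum of $G$ over all $N$ rows. The square of the difference of two bits is their XOR, so
\[
\Sigma=\sum_{i=1}^dG(U_i)+S,\qquad S=\sum_{j,u}4^j\big(s^{(0)}_{j,u}\oplus s^{(1)}_{j,u}\big).
\]
For an honest prover and an input as in item 1, Lemma~\ref{lem:lift} gives $\Sigma=B$. For any prover, $0\le S<4^b\le4B\le dq^2$. If $\|X\|_2^2>B$, Lemma~\ref{lem:lift} therefore gives $B<\Sigma<2dq^2<p$, and the claim passed to the sum protocol is false.

We have $a\le N\le4dq$ and $e\le2\lambda$. Hence
\[
6ea\le3a(4e+k)\le12dq\,(8\lambda+d)<p .
\]
So Lemma~\ref{lem:sum} applies, with perfect completeness and soundness error at most $p^{1-e}\le2^{-\lambda}$.

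A verifier's shares of the slack bits are uniform and independent. The simulator draws them, computes that verifier's shares of all rows, and runs the simulator of Lemma~\ref{lem:sum}. The simulation is perfect, because the sum claim is true for every outcome of these bits.

Finally, $e\log p=\Theta(\kappa)$, so $N/e=O(N\ell/\kappa)$. The slack takes $O(\ell)$ bits. The stated complexities now follow from Lemma~\ref{lem:sum}.
\end{proof}

Under the hypotheses of Theorem~\ref{thm:intro}, we have $N=O(d)$, $\ell=O(\log(dq))$ and $\kappa=\Theta(\lambda)$, which gives the bound stated there.

\section{A Matching Lower Bound}

Throughout this section, $q>4\sqrt B$ and $\lambda\ge16$. We fix integers $n\ge1$ and $M$ with
\begin{equation}\label{eq:params}
n+8\le d,\qquad (n+1)M^2\le B,\qquad 16\le M\le2^\lambda,
\end{equation}
and put $W=n\log M$. A {\em protocol} is a public-coins protocol with shared proofs for the claim $\|X\|_2^2\le B$, with completeness error at most $1/5$. We write $T$ for the total number of bits sent by the prover, $v$ for the length of the message from $\Vc_0$ to $\Vc_1$, and $C=T+v$.

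\subsection{Bounding the Power of \boldmath$k$ Messages}

\begin{theorem}\label{thm:lb}
Every protocol with $k$ prover messages and soundness error $2^{-\lambda}$ satisfies
\[
v\cdot\binom{k+L}{k}>\frac{W}{32},\qquad\text{where } L=\lfloor32T/\lambda\rfloor .
\]
\end{theorem}

\begin{proof}
Assume that $v\binom{k+L}{k}\le W/32$. We construct a cheating prover that violates soundness.

\paragraph{The instances.}
For each integer $z\ge0$, fix $\sq(z)\in\Z^4$ of squared norm $z$, using Lagrange's four-square theorem. For $x\in\{0,\dots,M-1\}^n$, $i\in[n]$ and $c\in\{0,\dots,M-1\}$, consider the shares
\[
X^{(0)}=\big(x,\ \sq(nM^2-\|x\|_2^2),\ 0^4\big),\qquad
X^{(1)}=\big(\mathbf 1_i,\ 0^4,\ \sq(B-nM^2-2c-1)\big),
\]
padded with zeros, where $\mathbf 1_i$ is the $i$-th unit vector. They are well defined by~\eqref{eq:params}. Every entry of their sum has absolute value at most $\sqrt B$, so there is no reduction modulo $q$, and
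\[
\|X\|_2^2=B+2(x_i-c).
\]
The instance is thus valid exactly when $x_i\le c$. The share of $\Vc_0$ depends only on $x$, and that of $\Vc_1$ only on $(i,c)$.

The prover's $t$-th string for $\Vc_0$ is fresh randomness, so we regard it as part of $r_{t-1}$. Our cheating prover will also draw these strings honestly. We include any private coins of the verifiers in $r_k$. Write $r=(r_0,\dots,r_k)$ and $r_{<t}=(r_0,\dots,r_{t-1})$, and let $m=(m_1,\dots,m_k)$ be the prover's strings for $\Vc_1$. The message of $\Vc_0$ is now a function $\sigma(x,r)\in\{0,1\}^v$. The verdict, as computed by $\Vc_1$, is a function of $(i,c,r,m,\sigma(x,r))$.

In the {\em honest experiment}, $x$ and $i$ are uniform and independent, $c=x_i$, and the honest prover generates $m$. We denote probabilities in this experiment by $P$, and all entropies refer to it.

\paragraph{Observers.}
An {\em observer} is a sequence $Z=(Z_1,\dots,Z_{k+1})$ in which $Z_t$ is computed from $(x,r_{<t})$ and fresh auxiliary coins, and $Z_{k+1}=\sigma(x,r)$. Its {\em online loss} and {\em hindsight loss} are
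\[
A(Z)=\sum_{t=1}^k\Ent(m_t\mid i,c,m_{<t},r_{<t},Z_{\le t}),\qquad
A^*(Z)=\sum_{t=1}^k\Ent(m_t\mid i,c,m_{<t},r,Z).
\]
By the chain rule, $A^*(Z)=\Ent(m\mid i,c,r,Z)$.

\begin{claim}\label{cl:obs}
There is an observer $Z$ with $A(Z)-A^*(Z)<\lambda/32$ and $\Ent(c\mid i,r,Z)\ge\frac{31}{32}\log M$.
\end{claim}

\begin{proof}
Let $Z^0$ be the observer whose first $k$ entries are empty. Given $Z^j$, define $Z^{j+1}_t$ for $t\le k$ as follows. Draw fresh strings $r'_t,\dots,r'_k$, distributed as $r_t,\dots,r_k$. Using fresh auxiliary coins, compute the entries $Z'_{t+1},\dots,Z'_{k+1}$ that the observer $Z^j$ would produce on $x$ and $(r_{<t},r'_t,\dots,r'_k)$. Set
\[
Z^{j+1}_t=\big(Z^j_t,\ r'_t,\dots,r'_k,\ Z'_{t+1},\dots,Z'_{k+1}\big).
\]
This uses only $(x,r_{<t})$ and fresh coins, so $Z^{j+1}$ is an observer.

Condition on $(x,i,m_{\le t},r_{<t},Z^j_{\le t})$. The real continuation $(r_{\ge t},Z^j_{>t})$ and the simulated continuation $(r'_{\ge t},Z'_{>t})$ then have the same distribution, because both are generated in the same way from $(x,r_{<t})$ and independent coins. Moreover, $Z^{j+1}_{\le t}$ contains both $Z^j_{\le t}$ and the simulated continuation. Hence
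\begin{align*}
\Ent(m_t\mid i,c,m_{<t},r_{<t},Z^{j+1}_{\le t})
&\le\Ent(m_t\mid i,c,m_{<t},r_{<t},r'_{\ge t},Z^j_{\le t},Z'_{>t})\\
&=\Ent(m_t\mid i,c,m_{<t},r,Z^j).
\end{align*}
Summing over $t$ gives $A(Z^{j+1})\le A^*(Z^j)$. Therefore
\[
\sum_{j=0}^L\big(A(Z^j)-A^*(Z^j)\big)\le A(Z^0)-A(Z^{L+1})\le T .
\]
Some $j\le L$ thus has $A(Z^j)-A^*(Z^j)\le T/(L+1)<\lambda/32$. We take $Z=Z^j$.

Each of these observers consists of auxiliary coins, which together with $r$ are independent of $x$, and of evaluations of $\sigma(x,\cdot)$. Let $n^j_t$ be the number of evaluations in $Z^j_t$. Then $n^0=(0,\dots,0,1)$ and $n^{j+1}_t=\sum_{u\ge t}n^j_u$. By induction and Pascal's rule,
\[
\sum_{u\ge t}n^j_u=\binom{k+1-t+j}{j}.
\]
So $Z$ contains $\binom{k+j}{j}\le\binom{k+L}{k}$ evaluations, of total length at most $W/32$. It follows that $\Ent(x\mid r,Z)\ge\frac{31}{32}W$. Since $i$ is independent of $(x,r,Z)$, subadditivity gives
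\[
\Ent(c\mid i,r,Z)=\frac1n\sum_{u=1}^n\Ent(x_u\mid r,Z)\ge\frac{31}{32}\log M.\qedhere
\]
\end{proof}

Fix this observer. We define two distributions on tuples $(x',i,c,r,Z,m)$, and compare them on the event
\[
E=\{\,x'_i>c,\ \text{ and $\Vc_1$ accepts on }(i,c,r,m,Z_{k+1})\,\}.
\]

\paragraph{The cheating experiment $Q$.}
Draw $x'$, $i$ and $c$ uniformly and independently, and run the protocol on that instance with the following prover. In round $t$, it computes $Z_t$ from $(x',r_{<t})$ and sends
\[
m_t\sim P(\,\cdot\mid i,c,m_{<t},r_{<t},Z_{\le t}).
\]
If the conditioning event has probability zero, it sends an arbitrary string. The entry $Z_{k+1}=\sigma(x',r)$ is the actual message of $\Vc_0$. The instance is fixed before any coin is drawn, and the prover uses no future coins. So soundness gives $Q(E)\le2^{-\lambda}$.

\paragraph{The ideal experiment $P'$.}
Run the honest experiment, and then draw $x'$ independently from the conditional distribution of $x$ given $(r,Z)$. By Claim~\ref{cl:obs} and Fano's inequality,
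\[
\tfrac{31}{32}\log M\le\Ent(x_i\mid i,r,Z)\le\Ent(x_i\mid x'_i)\le1+\Pr[x'_i\ne x_i]\log M .
\]
As $M\ge16$, this gives $\Pr[x'_i\ne x_i]\ge23/32$. Given $(i,r,Z)$, the vectors $x$ and $x'$ are independent and identically distributed. So $x'_i>x_i=c$ with probability at least $23/64$. The honest execution is rejected with probability at most $1/5$. Hence $P'(E)\ge23/64-1/5>1/8$.

\paragraph{Comparing the experiments.}
The tuple $(x',i,r,Z)$ has the same distribution under $P'$ and $Q$. Given this tuple, the pair $(c,m)$ has probability $P(c,m\mid i,r,Z)$ under $P'$, and probability
\[
\frac1M\prod_{t=1}^kP(m_t\mid i,c,m_{<t},r_{<t},Z_{\le t})
\]
under $Q$. Taking the expected logarithm of the ratio, and using Claim~\ref{cl:obs},
\[
\KL(P'\|Q)=\log M-\Ent(c\mid i,r,Z)+A(Z)-A^*(Z)<\frac{\log M}{32}+\frac{\lambda}{32}\le\frac\lambda{16}.
\]
On the other hand, \eqref{eq:dp} gives $\KL(P'\|Q)\ge\lambda/8-1\ge\lambda/16$. This is a contradiction.
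\end{proof}

\subsection{The Optimal Tradeoff}

\begin{corollary}\label{cor:lb}
If $1\le k\le\log(W/\lambda)$, every protocol with $k$ prover messages and soundness error $2^{-\lambda}$ has
\[
C\ge\frac{k\lambda}{1088}\,(W/\lambda)^{1/(k+1)} .
\]
For every $k\ge1$, such a protocol has $C\ge\lambda\log(W/\lambda)/(32\log(2k+2))$.
\end{corollary}

\begin{proof}
Let $u=32C/\lambda$ and $a=(W/\lambda)^{1/(k+1)}$. Then $L\le u$, and Theorem~\ref{thm:lb} gives $a^{k+1}<u\binom{k+L}{k}$.

If $k\le\log(W/\lambda)$, then $a\ge\sqrt2$. Put $z=1.1/a$, so that $z\le0.78$ and $1-z\ge\exp(-2z)$. The binomial theorem gives $\binom{k+L}{k}z^k(1-z)^L\le1$. Thus $a^{k+1}<u\,(a/1.1)^k\exp(2.2u/a)$, and
\[
1.1^k<(u/a)\exp(2.2u/a)\le\exp(3.2u/a).
\]
So $u>ka/34$, which is the first bound. The second follows from $u\binom{k+L}{k}\le2^u(k+1)^u$.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $\varepsilon>0$ and let $d$ be sufficiently large. Suppose that $B\ge d^{1+\varepsilon}$, $4\sqrt B<q\le B^{1/\varepsilon}$ and $\log q\le\min\{d,\lambda\}$. Let $W=(d-8)\log\lfloor\sqrt{B/d}\rfloor$. For $1\le k\le\log(W/\lambda)$, the least communication of a protocol with $k$ prover messages and soundness error $2^{-\lambda}$ is
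\[
\Theta_\varepsilon\Big(k\lambda\,(d\log B/\lambda)^{1/(k+1)}\Big).
\]
This is attained with perfect completeness and perfect zero-knowledge.
\end{corollary}

\begin{proof}
The choice $n=d-8$ and $M=\lfloor\sqrt{B/d}\rfloor$ satisfies~\eqref{eq:params}, and $W=\Theta_\varepsilon(d\log B)$. Corollary~\ref{cor:lb} gives the lower bound. For the upper bound, note that $d\le q^2$ and $\lambda\le W\le d\log q$. So in Theorem~\ref{thm:main} we have $\ell=O(\log q)=O_\varepsilon(\log B)$, $\kappa=\Theta(\lambda)$ and $N=O(d)$.
\end{proof}

At $k=\lfloor\log(W/\lambda)\rfloor$ the cost is $\Theta(\lambda\log(W/\lambda))$. Further rounds can help only slightly. We may assume $k\le T$, so the second bound of Corollary~\ref{cor:lb} limits the saving to a factor $O(\log(\lambda\log d))$.

Under round-by-round soundness~\cite{CCH19}, further rounds save only a constant factor. A protocol has {\em round-by-round soundness error} $2^{-\lambda}$ if, for each invalid input, there is a set of {\em doomed} partial transcripts with the following properties. The empty transcript is doomed. A doomed transcript stays doomed after any prover message, and stays doomed after a coin string except with probability $2^{-\lambda}$. Complete doomed transcripts are rejected.

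\begin{corollary}
Let $\lambda\ge64$ and $k+1\le2^{\lambda/4}$. Every protocol with $k$ prover messages and round-by-round soundness error $2^{-\lambda}$ has $C\ge\frac{\lambda}{131}\log\frac{W}{320\lambda}$.
\end{corollary}

\begin{proof}
Split the prover's messages into consecutive groups, closing a group as soon as its total length exceeds $\lambda/2$. There are $k'\le2T/\lambda+1$ groups. Merge each group into one message, and reveal the coins between its members before it is sent. Completeness and shared proofs are preserved.

Consider a coin string that was moved, and fix the transcript before its group and the earlier coins within the group. The group's messages that originally preceded this string have at most $2^{\lambda/2}$ possible values. By a union bound, the string leads out of the doomed set for one of these values with probability at most $2^{-\lambda/2}$. A string that was not moved does so with probability at most $2^{-\lambda}$. The merged protocol thus has soundness error at most $(k+1)2^{-\lambda/2}\le2^{-\lambda/4}$.

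Apply Theorem~\ref{thm:lb} with $\lambda/4$ in place of $\lambda$, and with $\min\{M,\lfloor2^{\lambda/4}\rfloor\}\ge M^{1/5}$ in place of $M$. It gives $v\,2^{k'+128T/\lambda}>W/160$. Since $v\le\lambda2^{C/\lambda}$, we obtain $2^{131C/\lambda}>W/(320\lambda)$.
\end{proof}

\section{Performance Evaluation}

We count the bits that the prover sends to each verifier, for the parameters $q\approx2^{64}$ and $B=2^{30}$ of~\cite{ROCT24}. We run Figure~\ref{fig:norm} with a $160$-bit prime $p$ and $e=1$. For $d\le10^7$ we have $p>2dq^2$, and Lemma~\ref{lem:sum} bounds the soundness error by $2^{-140}$ for the values of $k$ below. With $a=\lceil(d+48)^{1/(k+1)}\rceil$, the prover sends $48$ bits and at most $6a+1+(k-1)(3a-2)$ elements of $\F_p$.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|c|}
\hline
 & $d=10^4$ & $d=10^5$ & $d=10^6$ & $d=10^7$\\
\hline\hline
Statistical PINE, 4 messages & $17.87\%$ & $2.77\%$ & $0.45\%$ & $0.13\%$\\
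\hline
This work, 1 message & $15.2\%$ & $4.76\%$ & $1.50\%$ & $0.47\%$\\
This work, 3 messages & $4.93\%$ & $1.06\%$ & $0.23\%$ & $0.049\%$\\
This work, $k=\lceil\log(d+48)\rceil-1$ & $1.53\%$ & $0.18\%$ & $0.021\%$ & $0.0025\%$\\
\hline
\end{tabular}
\caption{Proof length relative to one share of $64d$ bits. The PINE row is from the optimized evaluation in the appendix of~\cite{ROCT24}, with all errors $2^{-50}$. Our rows are computed from the formula above.}
\label{tab:perf}
\end{table}

Table~\ref{tab:perf} shows the results. The three-message protocol has a shorter proof than statistical PINE in every column. The one-message protocol has a longer proof for large $d$, mainly because $p$ is larger than $q$, but it needs no Fiat--Shamir transform. With logarithmically many rounds, the proof for ten million coordinates is about two kilobytes.

\end{document}
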